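# Hierarchical Unimodal Bandits: The Exact Logarithmic Regret with a Sharp Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with $n$ Gaussian arms grouped into clusters, where one cluster dominates the others and the means are unimodal within each cluster. Zhao, Liu, Shi and Li bounded the regret in this model by a non-optimal multiple of $\log T$ plus a remainder that charges every arm. We give a policy with regret at most
$$c^*\log T+O\big(H\sqrt{\log (nT)}\big).$$
Here $c^*$ is the optimal coefficient, and $H$ is an explicit search cost that can be polylogarithmic in $n$. For clusters of equal size, a regret of order $H$ is unavoidable on some rearrangement of every instance. The factor $\sqrt{\log(nT)}$ cannot be replaced by any function of $nT$ of smaller order. The upper bound holds for all sub-Gaussian rewards.

## 1 Introduction

An agent choosing among noisy options pays to find the best one and then pays to confirm it. Asymptotic regret bounds measure only the second cost. When the options are numerous, the first can be much larger. Two applications from [1] illustrate this.

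**Example 1: mmWave communications.** Each carrier frequency is a cluster of beams. Refining the codebook multiplies the number of arms, but it also creates many nearly aligned beams that guide the search.

**Example 2: Portfolio selection.** Each market is a cluster of portfolios indexed by a weight. If the best market dominates the others, one poor portfolio rules out its whole market.

For this model, Theorem 3 of Zhao, Liu, Shi and Li [1] states that their algorithm UTSCG satisfies
$$E[R(T)]\le 18\log(D_{\max}T)\Big(\sum_{C\ne C^*}\frac{\Delta_C}{\Delta_C'^2}+\sum_{i\in\mathcal N}\frac1{\Delta_i}\Big)+o(\log T)+O(n)+F. \tag{1}$$
The notation is given in Section 2, $D_{\max}=\max_i\Delta_i^2$, and $F$ includes $12/\Delta_i$ for every suboptimal arm. We improve both the coefficient and the remainder.

Section 3 introduces our basic routine. Section 4 uses it within one cluster, and Section 5 gives the full policy and the lower bounds. Section 6 evaluates the bound on examples, and Section 7 concludes.

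### 1.1 Related Work

#### 1.1.1 Bandits with hierarchical structures

Jedor, Louëdec and Perchet [2] found the asymptotic lower bound under strong dominance. It shows that a suboptimal cluster should be tested through its *worst* arm. They observed that this bound hides a finite-time cost, possibly $\sum_i1/\Delta_i$, and left open whether a non-asymptotic algorithm can attain it. Carlsson, Dubhashi and Johansson [3] analyzed two-level Thompson sampling, with a larger coefficient. Clusters with unimodal means were studied in [4].

The general methods of [5, 6] attain the Graves–Lai coefficient for broad classes of structures, so asymptotic optimality alone is not new. These methods sample every arm.

#### 1.1.2 Unimodal bandits

Combes and Proutiere [7] determined the optimal coefficient for one cluster. Other algorithms attaining it appear in [8, 9, 10]. The finite-time bound of Saber, Ménard and Maillard [9] has a $\sqrt{\log T}$ term for every suboptimal arm, with constants that depend on the smallest difference between two means. For best-arm identification, Karnin [11] separated search from verification. Poiani et al. [12] showed that a single spike forces a cost linear in $n$.

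To our knowledge, every earlier guarantee with the optimal coefficient in these models either leaves its remainder unspecified or charges every arm.

Our proofs borrow exponential-gap elimination [13], the repeated filtering of distilled sensing [14], lower bounds over permutations [15], and Ingster's $\chi^2$ method for mixtures [16].

### 1.2 Main Contributions

1. We attain the optimal coefficient with a finite-time remainder $O(H\sqrt{\log(nT)})$ (Theorem 2). No separation between clusters, or between adjacent suboptimal arms, is needed.
2. We show that $H$ is a lower bound for every profile of means when the clusters have equal size (Theorem 3(ii)).
3. We show that the square root is the exact worst-case price of adapting to the profile (Theorem 3(iii)). It is also necessary for three arms as $T\to\infty$ (Theorem 3(iv)).

## 2 System Model

### 2.1 Gaussian Arms

There are $n\ge2$ arms, partitioned into $K$ known clusters. Each cluster is an ordered list, whose first and last arms are its *endpoints*. Rewards are independent, and those of arm $i$ are identically distributed with mean $\mu_i$. The upper bounds require only 1-sub-Gaussian noise. The lower bounds use $N(\mu_i,1)$ rewards.

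### 2.2 Regret Minimization

The optimal arm $i^*$ is unique and has mean $\mu^*$. Let $\Delta_i=\mu^*-\mu_i$ and $R(T)=\sum_{t\le T}\Delta_{i(t)}$, where $i(t)$ is the arm played in round $t$. The horizon $T\ge2$ is known.

Put $B=\max(1,\max_i\Delta_i)$. The symbols $O(\cdot)$ and $\lesssim$ hide constants that depend only on $B$. The policy does not know $B$.

### 2.3 Arm Configurations

Let $C^*$ be the cluster of $i^*$, let $m=|C^*|$, and let $\mathcal N$ be the set of at most two neighbors of $i^*$ in $C^*$. Write $\Delta_C=\max_{i\in C}\Delta_i$ and $\Delta'_C=\min_{i\in C^*}\mu_i-\max_{i\in C}\mu_i$.

**Assumption 1** (Dominance). $\Delta'_C\ge0$ for every $C\ne C^*$.

**Assumption 2** (Unimodality). In each cluster the means are first nondecreasing and then nonincreasing.

These are the assumptions of [1] with ties allowed. They imply that $\Delta_C$ is attained at an endpoint and that $\Delta_{C^*}\le\Delta_C$. For $z>0$ define
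$$V(z)=\#\{j\in C^*:\Delta_j\le z\},\qquad S(z)=\sum_{j\in C^*}(z-\Delta_j)_+^2,\qquad \psi(z)=\frac z{S(z)}.$$
Our bounds involve
$$c^*=\sum_{C\ne C^*}\frac2{\Delta_C}+\sum_{i\in\mathcal N}\frac2{\Delta_i},\qquad H_0=\sum_{i\in C^*\setminus\{i^*\}}\psi(\Delta_i),\qquad H=H_0+m\sum_{C\ne C^*}\psi(\Delta_C).$$
The usual cost $\Delta_i/\Delta_i^2$ compares arm $i$ with $i^*$ alone. The cost $\psi(\Delta_i)$ compares it with all better arms of $C^*$.

The function $\psi$ is decreasing, because $1/\psi(z)=z\sum_j(1-\Delta_j/z)_+^2$. Let $0=\delta_1<\delta_2\le\dots\le\delta_m$ be the sorted gaps of $C^*$. From $z^2\le S(z)\le mz^2$, $\psi(\delta_2)=1/\delta_2$ and $S(\Delta_C)\ge m\Delta_C'^2$ we get
$$\max\Big(\frac{c^*}4,\frac1B\Big)\le H\le\sum_{i\in C^*\setminus\{i^*\}}\frac1{\Delta_i}+\sum_{C\ne C^*}\min\Big(\frac m{\Delta_C},\frac{\Delta_C}{\Delta_C'^2}\Big). \tag{2}$$
In particular, $H\le\sum_{i\ne i^*}1/\Delta_i$ when the clusters have equal size.

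## 3 Multiscale Search for a Better Arm (Climb)

Set
$$\Lambda=\log(nT),\qquad L=\log T+\sqrt\Lambda,\qquad h(\varepsilon)=\lceil\Lambda^{1/4}/\varepsilon^2\rceil,\qquad p=e^{-\Lambda^{1/4}/2}.$$
A quantity is *negligible* if it is $O(\Lambda^ap)$ for an absolute constant $a$. In proving upper bounds we assume that $\Lambda$ exceeds a constant depending on $B$. Otherwise $R(T)\le BT=O(1)$ suffices. Every routine uses fresh rewards, denoted by $Y$.

The routine $\mathrm{Test}(u,y,\varepsilon)$ pulls arm $u$ at most $h(\varepsilon)$ times. It answers *low* as soon as $\sum(y-Y)>\varepsilon h(\varepsilon)$, and *high* if this never happens. It *errs* if it answers low when $\mu_u\ge y$, or high when $\mu_u\le y-2\varepsilon$.

For an integer $u$, let $I_k(u)$ be the integer interval of the form $[3^ka,3^k(a+1))$ that contains $u$. Let $J_k^\pm(u)=I_k(u)\pm2\cdot3^k$. Then
$$J_k^+(u)\subseteq[u+3^k+1,\ u+3^{k+1}-1], \tag{3}$$
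and symmetrically for $J_k^-(u)$. For fixed $u$ these blocks are therefore disjoint.

Below, $\kappa=2^{18}$ and $A$ is a large absolute constant fixed in Appendix B.

**Algorithm 1: $\mathrm{Climb}(x,\varepsilon)$**

1. Pull arm $x$ exactly $h(\varepsilon)$ times. Let $\hat\mu$ be the sample mean and put $y=\hat\mu-2\varepsilon$.
2. For each direction $\sigma=\pm1$, bisect over $j\in\{-1,\dots,\lceil\log_2n\rceil\}$ using $\mathrm{Test}(x+\sigma2^j,y,\varepsilon)$, to find a low $j$ such that $j-1$ is high. The value $j=-1$ counts as high, and positions outside the cluster count as low. The *range* in direction $\sigma$ consists of the cluster's arms $x+\sigma i$ with $1\le i<2^j$. If both ranges are empty, return *peak*.
3. Put $M_0=\lceil A\sqrt\Lambda/\varepsilon^2\rceil$ and
$$M_r=2^{-10r}M_0,\quad w_r=2^{7r},\quad\varepsilon_r=4^r\varepsilon,\quad y_r=\hat\mu+4\varepsilon_r,\quad s_r=w_rM_r\varepsilon_r^2=2^r\varepsilon^2M_0.$$
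   For each nonempty range, of length $Q$, form the list $U_0=(x+\sigma\lceil iQ/M_0\rceil)_{1\le i\le M_0}$. For $r=0,1,\dots$, while $1\le|U_r|\le M_r$, number the entries of $U_r$ from $1$ and do the following.
   - (a) Apply $\mathrm{Test}(\cdot,y_r,\varepsilon_r)$ to every $\lceil M_r/\kappa\rceil$-th entry. Return the first arm that tests high.
   - (b) Pull the entries in order, $2w_r$ times each. Stop this pass as soon as $\sum(y-Y)>\varepsilon_rw_rM_r$.
   - (c) For an interval $J$ of fully sampled entries, let $Z_J=\sum(Y-y_r)/\sqrt{w_r|J|}$, summed over the first $w_r$ rewards of each entry. Define $Z'_J$ from the other rewards, and put $X_J=Z'_J(Z_J)_+$.
   - (d) *Mark* $I_k(u)$ if, for one sign and some $k'\ge k$ with $3^{k'}\le M_r/\kappa$, the blocks $J_k^\pm(u),\dots,J_{k'}^\pm(u)$ are fully sampled and their values $X_J$ sum to at least $s_r/48$.
   - (e) Let $U_{r+1}$ be the sublist of entries within distance $9|I|$ of some marked interval $I$.
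4. Return *none*.

Call $\varepsilon$ *fine* for $x\in C^*\setminus\{i^*\}$ if $S(\Delta_x)\ge169\,\varepsilon^2V(\Delta_x+5\varepsilon)$. Every smaller precision is then fine as well.

**Lemma 1.** Let $1\le\varepsilon^{-2}\le4T$.

(a) $\mathrm{Climb}(x,\varepsilon)$ makes between $\varepsilon^{-2}$ and $O(\sqrt\Lambda/\varepsilon^2)$ pulls. Its expected regret is $O(\sqrt\Lambda(\Delta_x/\varepsilon^2+1/\varepsilon))$.

(b) Outside an event of negligible probability, the following hold. A returned arm has mean at least $\mu_x+\varepsilon$. If the answer is peak, every neighbor of $x$ has mean below $\mu_x-\varepsilon$. If all other arms of the cluster have mean at most $\mu_x-5\varepsilon$, the answer is peak.

(c) If $\varepsilon$ is fine for $x$, an arm with mean at least $\mu_x+\varepsilon$ is returned with probability at least $9/10$.

**Proof outline for Lemma 1.** The signal may be spread over $O(\Lambda)$ spatial scales. Summing the statistics $X_J$ collects it, while the noise grows only like $\sqrt\Lambda$. This is enough to discard most of the list while keeping a quarter of the signal, so the next round is both cheaper and more reliable. See Appendix B.

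## 4 Unimodal Ascent within a Cluster (Ascend)

The routine $\mathrm{Certify}(x,\varepsilon)$ sets $h=\lceil\Lambda^3/\varepsilon^2\rceil$ and pulls $x$ exactly $\lceil\Lambda^2h\rceil$ times. Let $\lambda$ be the sample mean minus $h^{-1/2}$. Each neighbor of $x$ is then pulled, at most $h$ times, until its $N\ge1$ rewards satisfy $\sum(\lambda-Y)\ge\sqrt{2LN}$. Certification succeeds if every neighbor reaches this boundary.

**Algorithm 2: Ascend.** Start at an arm $x$ with $k=0$, and repeat:

1. Call $\mathrm{Climb}(x,2^{-k})$.
2. If it returns an arm, move $x$ to that arm and reset $k=0$.
3. If it returns peak and $\mathrm{Certify}(x,2^{-k})$ succeeds, play $x$ from then on.
4. In all other cases, increase $k$ by one.

**Theorem 1.** Started at any arm of $C^*$ and run for at most $T$ rounds, Ascend has expected regret at most
$$\sum_{i\in\mathcal N}\frac{2\log T}{\Delta_i}+O(H_0\sqrt\Lambda).$$

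**Proof outline for Theorem 1.** We group the arms into cells, each visited $O(1)$ times in expectation. The costs of the cells sum to $O(H_0\sqrt\Lambda)$. A wrong move only restarts the process. See Appendix C.

## 5 Audited Search over Clustered Arms (ASC)

Eliminating clusters with error probability $1/T$ would cost $H\log T$. Our policy therefore runs a fast *search* that may occasionally discard $C^*$, together with a slow *audit* that limits the damage.

The routine $\mathrm{Select}$ takes a list of $q$ arms and a precision $\varepsilon$. It pulls each $h(\varepsilon/16)$ times and keeps the $\lceil q/\Lambda^3\rceil$ with the highest sample means. If one arm is kept, it is returned. Otherwise each kept arm is pulled $\lceil\Lambda h(\varepsilon/16)\rceil$ more times, and the best on the new data is returned.

The *candidate* of a call $\mathrm{Climb}(x,\varepsilon)$ is the returned arm, or $x$ if no arm is returned.

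**Algorithm 3: ASC**

*Search.* Initially all clusters are active. Before each phase $k=0,1,\dots$, deactivate the clusters that the audit has retired. If at least two remain active, run the phase with $\varepsilon=2^{-k}$:

1. Call Climb from both endpoints of every active cluster.
2. Select $x_1$ from all candidates. Select $x_2$ from the candidates outside the cluster of $x_1$.
3. Pull $x_1$, $x_2$ and every active endpoint $h(\varepsilon/16)$ times. *Drop* a cluster from the active set if one of its endpoints has sample mean more than $\varepsilon/4$ below that of some $x_j$ outside the cluster.

When one active cluster remains, run Ascend in it. If none remains, or if that cluster is later retired, *fall back*: give all rounds to the audit until it stops, and then run Ascend in the unretired cluster. Play arbitrarily if there is none.

*Audit.* While at least two clusters are unretired, make one audit pull after every $\lceil\Lambda^4\rceil$ search pulls. The audit sweeps cyclically through the unretired clusters. In each sweep every such cluster gets one *guard* pull, unless Ascend is running in it. In every $\lceil\Lambda\rceil$-th sweep, each unretired cluster then also gets one *scout* pull.

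- The guard of $C$ runs MOSS [17] on the negated rewards of the two endpoints, restarting it on blocks of lengths $1,2,4,\dots$. After $N$ pulls, its sample mean plus $\sqrt{2L/N}$ is an *upper bound for $C$*.
- The scout of $C$ works through levels $k=0,1,\dots$, with $\varepsilon=2^{-k}$. It calls Climb $\lceil\Lambda^2\rceil$ times from each endpoint. It then pulls each candidate and each endpoint $\lceil64\Lambda^2/\varepsilon^2\rceil$ times. Each sample mean plus $\varepsilon/8$ is stored as an upper bound for $C$. Each sample mean minus $\varepsilon/8$ is stored as a *lower bound against* every other cluster.
- If the search has made $t'\ge1$ pulls outside $C$, their average reward minus $\Lambda/\sqrt{t'}$ is also a lower bound against $C$.

A cluster is *retired* as soon as an upper bound for it is strictly below a lower bound against it.

**Theorem 2** (Main result). Under Assumptions 1 and 2, for every $T\ge2$, ASC satisfies
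$$E[R(T)]\le c^*\log T+O\big(H\sqrt{\log(nT)}\big). \tag{4}$$

**Remark.** Compared with (1):

1. The coefficient is at least nine times smaller, since $\Delta'_C\le\Delta_C$. It stays finite when $\Delta'_C=0$.
2. One explicit term replaces $o(\log T)+O(n)+F$.
3. The sizes of the suboptimal clusters enter only through $\log n$.

**Proof outline for Theorem 2.** The search drops $C$ at cost $O(\sqrt\Lambda\,m\psi(\Delta_C))$. It runs so far ahead of the audit that its average reward is an accurate benchmark for the guards, which then cost $\sum_{C\ne C^*}2\log T/\Delta_C$ to first order. If $C^*$ is dropped, the scouts limit the loss to $H$ times a power of $\Lambda$. See Appendix D.

**Theorem 3** (Lower bounds). Consider $N(\mu_i,1)$ rewards and instances satisfying Assumptions 1 and 2. There is an absolute constant $c>0$ with the following properties.

(i) If a policy has regret $o(T^a)$ for every $a>0$ on every instance, then $\liminf_T E[R(T)]/\log T\ge c^*$.

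(ii) Take any instance whose clusters have equal size, and let $T\ge4n(1+\Delta_{\min}^{-2})$, where $\Delta_{\min}$ is the smallest positive gap. Every policy has $E[R(T)]\ge cH$ on some instance obtained by permuting the clusters and reordering $C^*$ unimodally. These operations preserve $H$.

(iii) For arbitrarily large $n$ and $T=n$, every policy has
$$E[R(T)]\ge c^*\log T+cH\sqrt{\log(nT)} \tag{5}$$
on some instance with $K=1$, $B=1$ and $c^*\le20$.

(iv) If a policy satisfies (4), with any constant, then for every large $T$ inequality (5) holds on some three-armed instance with positive gaps in $[1/2,1]$.

At fixed $T$, the regret, $c^*$ and $H$ are continuous in the means. Ties in the hard instances can therefore be removed by a small perturbation.

**Proof outline for Theorem 3.** Part (i) combines the arguments of [2] and [7]. Part (ii) charges each dyadic scale and each cluster separately. Part (iii) spreads the signal over about $\sqrt{\log n}$ random scales, which lowers $H$ without making the search easier. Part (iv) makes the worse endpoint hard to identify. See Appendix E.

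## 6 Numerical Examples

We evaluate the bounds and report no simulations.

### 6.1 Large Codebooks

Take $K$ clusters of size $m$.

| Sorted gaps $\delta_r$ in $C^*$ | Gaps outside $C^*$ | $\sum_{i\ne i^*}1/\Delta_i$ | $H$ |
|---|---|---|---|
| $((r-1)/m)^\alpha$, fixed $0<\alpha<1$ | in $[2,3]$ | $\Theta(Km)$ | $\Theta(K+m^\alpha)$ |
| $\log r/\log m$ | in $[2,3]$ | $\Theta(Km)$ | $\Theta(K+\log^3m)$ |
| $1$ for all $r\ge2$ | $1$ | $n-1$ | $n-1$ |

The first two rows follow from $S(\delta_r)\asymp r\delta_r^2$ and $S(\delta_r)\asymp r/\log^2m$, respectively.

### 6.2 Portfolio Selection

The 20-arm portfolio instance of [1] has a cluster with $\Delta'_C=0$, so (1) does not apply. Its neighbor terms alone would give a coefficient of about $8571$. Theorem 2 applies with $c^*\approx1053$ and $H\approx725$.

## 7 Discussions

In (4), the coefficient is exact, the search cost $H$ is necessary in the sense of Theorem 3(ii), and the factor multiplying $H$ has the best possible uniform order. We do not claim that the whole remainder is necessary on each instance at each horizon.

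ASC is not a Thompson sampling algorithm. It needs the horizon, and its constants are not tuned for practice. An anytime version and an extension to unknown variances remain open.

## References

[1] T. Zhao, H. Liu, H. Shi, J. Li. Fast online learning with Gaussian prior-driven hierarchical unimodal Thompson sampling. arXiv:2602.15972, 2026.

[2] M. Jedor, J. Louëdec, V. Perchet. Categorized bandits. NeurIPS, 2019.

[3] E. Carlsson, D. Dubhashi, F. Johansson. Thompson sampling for bandits with clustered arms. IJCAI, 2021.

[4] T. Zhao, C. Zhang, M. Li. Hierarchical unimodal bandits. ECML PKDD, 2022.

[5] R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.

[6] R. Degenne, H. Shao, W. Koolen. Structure adaptive algorithms for stochastic bandits. ICML, 2020.

[7] R. Combes, A. Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. ICML, 2014.

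[8] C. Trinh, E. Kaufmann, C. Vernade, R. Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. ALT, 2020.

[9] H. Saber, P. Ménard, O.-A. Maillard. Indexed minimum empirical divergence for unimodal bandits. arXiv:2112.01452, 2021.

[10] K. Wang. MINTS: Minimalist Thompson sampling. arXiv:2606.01655, 2026.

[11] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[12] R. Poiani, M. Jourdan, E. Kaufmann, R. Degenne. Best-arm identification in unimodal bandits. AISTATS, 2025.

[13] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[14] J. Haupt, R. Castro, R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Trans. Inf. Theory, 2011.

[15] M. Simchowitz, K. Jamieson, B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.

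[16] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[18] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A: Definitions and Facts

In Facts 1 and 2, $Y_s$ and $\xi_s$ are the rewards and noise terms of a subsequence of pulls. Membership in the subsequence is decided before the reward is seen.

**Fact 1** (Maximal inequality). We have $P(\max_{j\le h}\sum_{s\le j}\xi_s\ge a)\le e^{-a^2/(2h)}$, and likewise for $-\xi$. In particular, a Test errs with probability at most $p$. Applying the inequality on geometric ranges of $j$ with ratio $1+1/L$ gives
$$P\Big(\exists\,1\le j\le h:\ \sum_{s\le j}(-\xi_s)\ge\sqrt{2Lj}\Big)\le e(1+2L\log h)e^{-L}.$$

**Fact 2** (Stopped sums). If the subsequence has bounded random length $N$, its expected regret is at most
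$$E\sum_{s<N}(\mu^*-Y_s)+(B+1)\sqrt{EN}.$$
Indeed, the expected regret equals $E\sum_{s\le N}(\mu^*-Y_s)$ by optional stopping. The last term of this sum is at most $B\,1_{\{N\ge1\}}+(\sum_{s\le N}\xi_s^2)^{1/2}$.

**Fact 3** ([18, Theorem 9.1]). On a two-armed 1-sub-Gaussian bandit with gap $\Delta$ and horizon $N$, MOSS has expected regret at most $a_0\sqrt N+\Delta$, for an absolute constant $a_0$.

**Definition.** Put $v_s=2^{-s}S(\delta_{2^s})$ for $1\le s\le\log_2m$, and $v_C=S(\Delta_C)/m$ for $C\ne C^*$. Then $v_s\le\delta_{2^s}^2$ and $v_C\le\Delta_C^2$. Since $\psi$ is decreasing,
$$H_0\le\sum_s\frac{\delta_{2^s}}{v_s}\le2H_0,\qquad H-H_0=\sum_{C\ne C^*}\frac{\Delta_C}{v_C}. \tag{6}$$

We charge in full every call or phase that begins by round $T$. A precision $2^{-k}$ with $k\ge1$ is used only after at least $4^{k-1}$ pulls. Hence Lemma 1 always applies and $k=O(\Lambda)$.

## Appendix B: Proof of Lemma 1

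**Part (a).** Bisection uses $O(\log\Lambda)$ tests. Round $r$ requires $2^{10r}\le M_0$. It uses at most $\kappa$ tests and $2w_rM_r=2M_08^{-r}$ further pulls. This bounds the number of pulls.

Condition on $\hat\mu$. Each test or pass has a baseline at least $y$, a maximal length $h$ and a loss limit $a$, with $\sqrt h\lesssim a$. By Fact 2 its expected regret is at most $h(\mu^*-y)_++O(a)$. Since $\varepsilon_r\le\varepsilon M_0^{1/5}$, the loss limits sum to
$$O\Big(\frac{\Lambda^{1/4}\log\Lambda}\varepsilon+\sum_r\Big(\frac{\Lambda^{1/4}}{\varepsilon_r}+\varepsilon_r+2^{-r}\varepsilon M_0\Big)\Big)=O(\sqrt\Lambda/\varepsilon).$$
Finally, $E(\mu^*-y)_+\le\Delta_x+3\varepsilon$.

**Part (b).** There are $O(\Lambda)$ tests. Outside an event of negligible probability, none errs and $|\hat\mu-\mu_x|\le\varepsilon$. Then $\mu_x-3\varepsilon\le y\le\mu_x-\varepsilon$ and $y_r-2\varepsilon_r\ge\mu_x+\varepsilon$. All three claims follow.

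**Part (c).** Suppose $|\hat\mu-\mu_x|\le\varepsilon$ and no bisection test errs. In one of the two ranges we track the invariant
$$|U_r|\le M_r,\qquad\Big(\sum_{u\in U_r}(\mu_u-y_r)_+^2\Big)^{1/2}\ge\varepsilon_r\sqrt{M_r}. \tag{7}$$

*Step 1: Initialization.* By unimodality, the ranges contain every arm better than $x$. One of them therefore carries at least half of $S(\Delta_x)$. Its high arm at offset $2^{j-1}$ has mean above $\mu_x-5\varepsilon$, so $Q\le2V(\Delta_x+5\varepsilon)$.

An interval of $l$ arms in this range contributes at least $lM_0/Q-1$ entries to $U_0$. Integrating over the superlevel sets of $(\mu_u-\mu_x)_+^2$ gives
$$\sum_{u\in U_0}(\mu_u-\mu_x)_+^2\ge\frac{M_0S(\Delta_x)}{2Q}-B^2\ge\frac{169}4\varepsilon^2M_0-B^2\ge36\varepsilon^2M_0.$$
Since $y_0\le\mu_x+5\varepsilon$, the triangle inequality gives (7) for $r=0$.

Now condition on the past and assume (7) at round $r$. Let $g_u$ be the mean of entry number $u$ minus $y_r$. The sequence $g$ is unimodal, so $\mathcal P=\{u:g_u>0\}$ is a nonempty interval. Put $d=M_r/\kappa$.

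If $|\mathcal P|\ge d$, an entry of $\mathcal P$ is tested, and an arm is returned unless that test errs. So assume $|\mathcal P|<d$. Draw all rewards of the pass in advance, which defines $X_J$ for every interval $J$ of the list.

*Step 2: The pass covers $\mathcal P$.* The entries up to the end of $\mathcal P$ lie between $x$ and an arm better than $x$. Their means are thus at least $\mu_x\ge y$. By Fact 1, the pass stops among them with probability at most $e^{-s_r/4}$.

*Step 3: Few entries survive.* Call an integer $u$ *covered* if some $I_k(u)$ is marked. The blocks used by $u$ lie within distance $3d$ of $u$, and there are at most $2\Lambda$ of each sign. Hence at most $2M_r$ integers can be covered, and at most $7d$ of them are within distance $3d$ of $\mathcal P$.

For any other $u$, every block inside the list has $EZ_J\le0$. Therefore $X_J\le(Z'_J-EZ'_J)(Z_J)_+$. These upper bounds are independent and centered, with variance at most 1. A mark requires one of their partial sums to have absolute value at least $s_r/96$. By Kolmogorov's inequality, $u$ is covered with probability $O(\Lambda/s_r^2)$.

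By Markov's inequality, at most $d$ such integers are covered, except with probability $O(\Lambda/s_r^2)$. The maximal marked intervals are disjoint, so in that case
$$|U_{r+1}|\le19\cdot8d\le M_{r+1}.$$

*Step 4: A quarter of the signal survives.* Let $W=w_r\sum_u(g_u)_+^2$, which is at least $s_r$ by (7). Let $\theta$ maximize $g$. Assume that the entries from $\theta$ onward carry at least $W/2$; the other case uses the blocks $J^-$ in the same way. Put $u=\theta-2$ and
$$e_k=w_r3^k\,(g_{u+3^{k+1}-1})_+^2,$$
with $e_k=0$ if the index is beyond the list. The offsets from $u$ between $3^{k+1}-1$ and $3^{k+2}-2$ carry at most $6e_k$. Hence $\sum_ke_k\ge W/12$.

Let $k'$ be the largest index with $e_{k'}>0$. Then $3^{k'}\le|\mathcal P|<d$. Let $k_0$ be the largest index with $\sum_{k\ge k_0}e_k\ge W/24$.

For $k_0\le k\le k'$, (3) shows that $J=J_k^+(u)$ lies in $\mathcal P$ and that $a_k=EZ_J\ge\sqrt{e_k}$. Independence and Jensen's inequality give $EX_J\ge a_k^2$. Also $EX_J^2\le(a_k^2+1)^2$, so $\operatorname{Var}X_J\le2a_k^2+1$.

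Put $G=\sum_{k=k_0}^{k'}a_k^2\ge s_r/24$. By Chebyshev's inequality, these $X_J$ sum to at least $G/2\ge s_r/48$, except with probability
$$4(2G+2\Lambda)/G^2=O(1/s_r+\Lambda/s_r^2).$$
Then $I_{k_0}(u)$ is marked, and the entries at offsets $2,\dots,3^{k_0+2}-2$ survive. They carry at least $W/2-6\sum_{k>k_0}e_k\ge W/4$.

*Step 5: Induction.* We have $y_{r+1}-y_r=3\varepsilon_{r+1}$ and $\varepsilon_r\sqrt{M_r}=8\varepsilon_{r+1}\sqrt{M_{r+1}}$. The norm in (7) at round $r+1$ is therefore at least
$$\tfrac12\varepsilon_r\sqrt{M_r}-3\varepsilon_{r+1}\sqrt{M_{r+1}}=\varepsilon_{r+1}\sqrt{M_{r+1}}.$$

The constants in Steps 2–4 depend on neither $A$ nor $B$, and $s_r\ge2^rA\sqrt\Lambda$. Fix $A$ so that the exceptional probabilities sum to at most $1/20$. Since (7) is impossible once $M_r<1$, an arm is returned outside these exceptions and the event in (b). This proves (c). ∎

## Appendix C: Proof of Theorem 1

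If $m=1$, the regret is zero. Otherwise $H_0\ge1/\delta_2\ge1/B$. We may assume $H_0\le T$, so that $\delta_2\ge1/T$.

A *visit* is a maximal run of calls from the same arm. A move at precision $\varepsilon$ is *bad* if it raises the mean by less than $\varepsilon$. Steps 1–3 bound the regret up to the first bad move.

**Step 1: Cells.** For $x\ne i^*$, let $\varepsilon(x)$ be the largest precision $2^{-k}\le1$ that is fine for $x$. Then $1/(26T\sqrt n)\le\varepsilon(x)\le\Delta_x$. The *cell* of $x$ is the pair $(\varepsilon(x),\lfloor\Delta_x/\varepsilon(x)\rfloor)$.

Write $\varepsilon=\varepsilon(x)$ and $z=\Delta_x+10\varepsilon$. We claim that $S(z)\lesssim\varepsilon^2V(z)$. If $\varepsilon=1$, this follows from $z\le B+10$. Otherwise $2\varepsilon$ is not fine, and
$$\sqrt{S(z)}\le\sqrt{S(\Delta_x)}+10\varepsilon\sqrt{V(z)}\le36\varepsilon\sqrt{V(z)}.$$

Choose $s\ge1$ with $2^s\le V(z)<2^{s+1}$. Then $\delta_{2^s}\le z$, and both $2^s(z-\delta_{2^s})^2$ and $S(\delta_{2^s})$ are at most $S(z)$. Consequently
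$$|\Delta_x-\delta_{2^s}|\lesssim\varepsilon,\qquad v_s\lesssim\varepsilon^2.$$
Each pair $(s,\varepsilon)$ thus accounts for $O(1)$ cells, and there are $O(\Lambda^2)$ cells in total. Summing over dyadic $\varepsilon$ and using (6),
$$\sum_{\text{cells}}\max_{x\in\text{cell}}\frac{\Delta_x}{\varepsilon(x)^2}\lesssim\sum_s\sum_{\varepsilon\gtrsim\sqrt{v_s}}\frac{\delta_{2^s}+\varepsilon}{\varepsilon^2}\lesssim\sum_s\frac{\delta_{2^s}}{v_s}\le2H_0. \tag{8}$$

**Step 2: Visits to $x\ne i^*$.** Some neighbor of $x$ has mean at least $\mu_x$, so each call answers peak with negligible probability. By Fact 2, a certification has expected regret $O(\Lambda^5(\Delta_x/\varepsilon^2+1/\varepsilon))$. Its expected contribution is therefore absorbed by the bound in Lemma 1(a).

By Lemma 1(c), the visit reaches precision $2^{-j}\varepsilon(x)$ with probability at most $10^{-j}$. Apart from a wrong commitment, its expected cost is thus $O(\sqrt\Lambda\,\Delta_x/\varepsilon(x)^2)$.

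With probability at least $9/10$, the visit ends without using a precision below $\varepsilon(x)$. A move that is not bad then leaves the cell permanently. Each cell therefore receives at most $10/9$ visits in expectation. By (8), these visits cost $O(H_0\sqrt\Lambda)$.

Arm $i^*$ is visited at most once, since every move from it is bad. The expected total number of calls is therefore $O(\Lambda^3)$.

A wrong certification requires either $\lambda>\mu_x$ or a boundary crossing by a neighbor with mean at least $\lambda$. By Fact 1 its probability is at most
$$e^{-\Lambda^2/2}+O(\Lambda^2)e^{-L}=O(\Lambda^2e^{-\sqrt\Lambda}/T).$$
Wrong commitments therefore cost $O(1)$ in total.

**Step 3: The visit to $i^*$.** In a certification put $\eta=\sqrt h(\mu^*-\lambda)_+$, so that $E\eta^2\le4$. If neighbor $i$ is pulled $N$ times, then
$$\sum_{s<N}(\mu^*-Y_s)\le(\sqrt{2L}+\eta)\sqrt N.$$
Fact 2 gives $\Delta_iE[N\mid\lambda]\le(\sqrt{2L}+\eta+B+1)\sqrt{E[N\mid\lambda]}$. Hence
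$$\Delta_iEN\le\frac{2\log T+O(\sqrt\Lambda)}{\Delta_i}. \tag{9}$$

If $\varepsilon\le\delta_2$, Markov's inequality shows that certification fails with probability $O(\Lambda^{-2})$. If $\varepsilon>\delta_2$, it starts with negligible probability, because some neighbor has gap $\delta_2$. The expected number of certifications at $i^*$ is thus at most $1+O(1/\Lambda)$.

Once $5\varepsilon\le\delta_2$, each call leads to commitment with probability at least $9/10$. The calls to Climb at $i^*$ therefore cost $O(\sqrt\Lambda/\delta_2)=O(H_0\sqrt\Lambda)$.

**Step 4: Restarting.** By Steps 1–3, the expected regret up to the first bad move is at most
$$\rho_0=\sum_{i\in\mathcal N}\frac{2\log T}{\Delta_i}+O(H_0\sqrt\Lambda).$$
By Lemma 1(b) and the bound on the number of calls, a bad move occurs with probability at most $1/\Lambda$. It starts a fresh run in $C^*$. The largest expected regret $\rho$ over starting arms therefore satisfies $\rho\le\rho_0+\rho/\Lambda$. Since $\rho_0=O(H_0\Lambda)$, the theorem follows. ∎

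## Appendix D: Proof of Theorem 2

For $C\ne C^*$, let $k_C$ be the least $k\ge0$ with $14\cdot2^{-k}\le\sqrt{v_C}$. Then $4^{k_C}\lesssim1/v_C$. The triangle inequality gives
$$\sqrt{v_C}\le\sqrt{S(\Delta_{C^*})/m}+\Delta_C-\Delta_{C^*},$$
where $S(0)=0$. So for $\varepsilon\le2^{-k_C}$,
$$\Delta_C-\Delta_{C^*}\ge\varepsilon,\quad\text{or}\quad\varepsilon\text{ is fine for the worse endpoint of }C^*. \tag{10}$$
In either case, Climb from that endpoint yields a candidate with gap at most $\Delta_C-\varepsilon$, with probability at least $9/10$.

**Step 1: The good event.** Let $\mathcal G$ be the event that the following hold up to round $T$.

1. The guard bound of $C^*$ is always at least $\mu^*-\Delta_{C^*}$.
2. Every stored scout bound is based on a sample mean with error at most $\varepsilon/8$.
3. Every search average used by the audit is within $\Lambda/\sqrt{t'}$ of the average of the corresponding means.
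4. At each completed level of the scout of $C^*$ whose precision is fine for the worse endpoint, some call from that endpoint succeeds in the sense of Lemma 1(c).

Fact 1 and Lemma 1(c) give
$$P(\mathcal G^c)\lesssim\Lambda^2e^{-L}+nTe^{-\Lambda^2/2}+\Lambda10^{-\Lambda^2}\lesssim1/T.$$
So $\mathcal G^c$ contributes $O(1)$ to the regret. By dominance, $C^*$ is not retired while items 1–3 hold. Let $\tau$ be the first round at which one of items 1–3 fails or $C^*$ is dropped, capped at $T$.

**Step 2: One phase.** We first show that Select returns an arm within $\varepsilon/4$ of the best in its list, except with negligible probability.

Suppose no kept arm is within $\varepsilon/8$ of the best. Then either the best arm is underestimated by $\varepsilon/16$, or at least $q/\Lambda^3$ arms are overestimated by $\varepsilon/16$. By Markov's inequality this has probability at most $p+\Lambda^3p$. In the second pass all errors are at most $\varepsilon/16$, except with probability $4ne^{-\Lambda^{5/4}/2}$, which is negligible.

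The second pass makes $O(q\,h(\varepsilon/16)/\Lambda^2)$ pulls. The average gap of the kept arms exceeds that of the whole list by at most twice the largest first-pass error, whose expectation is $O(\varepsilon\sqrt\Lambda)$. Hence phase $k$, with active set $\mathcal A$, has length $O(|\mathcal A|\sqrt\Lambda\,4^k)$ and conditional expected regret
$$O\Big(\sqrt\Lambda\sum_{C\in\mathcal A}(4^k\Delta_C+2^k)\Big). \tag{11}$$

Suppose $C$ and $C^*$ are active and $k\ge k_C$. By (10), with probability at least $7/8$, one of $x_1,x_2$ lies outside $C$ and has gap at most $\Delta_C-3\varepsilon/4$, and the relevant final estimates have error at most $\varepsilon/16$. Then $C$ is dropped.

By dominance, dropping $C^*$ requires one of four final estimates to have error above $\varepsilon/16$. There are $O(\Lambda)$ phases, so the probability that $C^*$ is ever dropped is negligible.

**Step 3: The search up to $\tau$.** The probability that phase $k$ begins by round $\tau$ with $C$ active is at most $8^{-(k-k_C)_+}$. In (11), the term of $C^*$ is at most that of any other active cluster. The phases therefore cost
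$$O\Big(\sqrt\Lambda\sum_{C\ne C^*}\Big(\frac{\Delta_C}{v_C}+\frac1{\sqrt{v_C}}\Big)\Big)=O(H\sqrt\Lambda).$$
The same bound holds for $\Delta_{C^*}$ times their expected total length.

Up to $\tau$, Ascend can run only in $C^*$. By Theorem 1, the regret $R_{\rm s}$ of the search up to $\tau$ satisfies
$$ER_{\rm s}\le\sum_{i\in\mathcal N}\frac{2\log T}{\Delta_i}+O(H\sqrt\Lambda)=O(H\Lambda). \tag{12}$$

**Step 4: The audit up to $\tau$.** Let $C\ne C^*$ receive $N_C$ guard pulls up to $\tau$. If $N_C\ge1$, let the last of them be audit pull number $b_C$. At that moment the search has made $t\ge\Lambda^4b_C$ pulls.

We claim that $t'\ge t/\Lambda^2$ of these pulls lie outside $C$. If $k$ is the latest phase begun, the search has made $O(\Lambda^{5/4}4^k)$ pulls in $C$. If $k\ge1$, it has made at least $4^{k-1}$ pulls in $C^*$. If $k=0$, the pulls in $C$ number at most $t/2$. The claim follows in both cases.

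By item 3, the search provides a lower bound against $C$ that is at least
$$\mu^*-\frac{R_{\rm s}}{t'}-\frac{2\Lambda}{\sqrt{t'}}\ge\mu^*-\frac{R_{\rm s}}{\Lambda^2b_C}-\frac2{\sqrt{b_C}}.$$
Since $C$ is not yet retired and $N_C\le b_C$, its guard rewards satisfy
$$\sum_{s<N_C}(\mu^*-Y_s)\le(\sqrt{2L}+2)\sqrt{N_C}+\zeta_C,\qquad\zeta_C=\frac{R_{\rm s}N_C}{\Lambda^2b_C}, \tag{13}$$
with $\zeta_C=0$ if $N_C=0$. Each guard pull of $C$ has audit number at most $b_C$, so $\sum_CN_C/b_C\le\sum_{b\le T}1/b$. By (12), $\sum_CE\zeta_C=O(H)$.

The guard starts its block of length $2^j$ only if $N_C\ge2^j$, and this is decided before the block's rewards are seen. By Fact 3, the sum of $\Delta_C-\Delta_{i(t)}$ over that block has conditional expectation $O(2^{j/2})$. The guard's expected regret is therefore at least $\Delta_CEN_C-O(\sqrt{EN_C})$. Together with (13) and Fact 2, this yields
$$\Delta_CEN_C\le(\sqrt{2L}+O(1))\sqrt{EN_C}+E\zeta_C.$$
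Using $a\sqrt x\le\Delta_Cx/2+a^2/(2\Delta_C)$ and (2), we obtain
$$\sum_{C\ne C^*}\Delta_CEN_C\le\sum_{C\ne C^*}\frac{2\log T}{\Delta_C}+O(H\sqrt\Lambda). \tag{14}$$

The scout of $C\ne C^*$ makes at most $N_C/\Lambda$ pulls, and the scout of $C^*$ makes at most $2\max_CN_C/\Lambda$. By (14), the scouts cost $O(H)$. The guard of $C^*$ runs only during the phases, so it costs $O(H\sqrt\Lambda)$ by Step 3.

Thus (12) and (14) bound the expected regret up to $\tau$ by the right side of (4).

**Step 5: After $C^*$ is dropped.** Work on $\mathcal G$. A scout finishes level $k$ within $O(\Lambda^44^k)$ pulls. Suppose the scouts of $C$ and $C^*$ have both finished level $k_C$. By (10) and items 2 and 4, there is an upper bound for $C$ of at most $\mu^*-\Delta_C+\varepsilon/4$, and a lower bound against it of at least $\mu^*-\Delta_C+3\varepsilon/4$.

So $C$ is retired within $n_C=a\Lambda^5/v_C$ sweeps, where $a$ depends only on $B$. The entire audit therefore costs $O(\Lambda^5H)$.

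Before $C$ is retired, the audit makes at most
$$\beta_C=2n_C+2\sum_{C'\ne C^*}\min(n_C,n_{C'})$$
pulls. We have $\Delta_C\min(1/v_C,1/v_{C'})\le\Delta_{C'}/v_{C'}$. This is immediate if $\Delta_C\le\Delta_{C'}$, and follows from the monotonicity of $\psi$ otherwise. Hence $\Delta_C\beta_C\lesssim\Lambda^5H$.

Consider search pull number $t$, made after the drop and before the fallback. It lies in a cluster $C\ne C^*$ that was unretired at search time $t_0$, where $t_0$ is the start of the current phase, or $t_0=t$ during Ascend. Phase $k-1$ makes at least $4^{k-1}$ pulls per active cluster, so $t\lesssim\sqrt\Lambda\,t_0$. Also $t_0\lesssim\Lambda^4\beta_C$. The gap of this pull is therefore at most $\Delta_C\lesssim\Lambda^{10}H/t$. Summing over $t$ gives $O(\Lambda^{11}H)$.

On $\mathcal G$, the fallback runs Ascend in $C^*$. Conditionally on starting there, this costs $O(H\Lambda)$ by Theorem 1. All costs in this step are multiplied by the negligible probability of dropping $C^*$, so they contribute $O(H)$. ∎

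## Appendix E: Proof of Theorem 3

### Part (i)

Fix $\eta>0$. Raising one arm of $\mathcal N$ to $\mu^*+\eta$ gives an admissible instance with a different optimal arm. So does replacing the means of a cluster $C\ne C^*$ by increasing values in $(\mu^*,\mu^*+\eta]$.

Let $D$ be the set of changed arms and $N_j$ the number of pulls of arm $j$. The divergence decomposition and the Bretagnolle–Huber inequality [18, Lemma 15.1 and Theorem 14.2], applied to the event $\{N_{i^*}\le T/2\}$, give
$$\sum_{j\in D}EN_j(\Delta_j+\eta)^2/2\ge(1-o(1))\log T.$$
Use $(\Delta_j+\eta)^2\le\Delta_j(\max_{i\in D}\Delta_i)(1+\eta/\Delta_{\min})^2$, sum over the disjoint sets $D$, and let $\eta\to0$.

### Part (ii)

**The prior.** Permute the clusters uniformly at random. Let $\ell=\lfloor\log_2m\rfloor$ and draw $\theta$ uniformly from $\{1,\dots,2^\ell\}$. Let $D_s$ be the dyadic interval of length $2^s$ containing $\theta$.

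In the optimal cluster, put gap $0$ at position $\theta$. Fill the *shell* $D_s\setminus D_{s-1}$ with $\delta_{2^{s-1}+1},\dots,\delta_{2^s}$, increasing away from $\theta$. Put $\delta_u$ at each position $u>2^\ell$. This arrangement is unimodal.

Treat $\{\theta\}$ as shell $0$. Each later shell is at most twice as large as the preceding one, whose gaps are no larger. So for a position $u\in D_s$ and any $z\ge\delta_{2^s}$,
$$E[(z-\Delta_u)^2\mid D_s]\le3\cdot2^{-s}S(z). \tag{15}$$

Let $\mathcal E$ be the event that the optimal arm is pulled at least $T/2$ times. If $P(\mathcal E)<7/8$, the average regret is at least $T\Delta_{\min}/16\ge H/4$, by (2). So assume $P(\mathcal E)\ge7/8$.

**Regret in a shell.** Fix $s\ge1$, and condition on the permutation and on $D_s$. Form a reference model by setting every mean in $D_s$ to $\mu^*-\delta_{2^s}$. For $j\le\lceil1/(12v_s)\rceil$, stop the history at the choice of the $j$-th pull in $D_s$, or at $T$.

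By (15), the KL divergence from the reference law to the true law, averaged over $\theta$, is at most $3(j-1)v_s/2\le1/8$. Under the reference law, that pull is made in $D_{s-1}$ with probability at most $1/2$. By Pinsker's inequality, the true probability is at most $3/4$.

On $\mathcal E$ the pull is made, because $v_s\ge\Delta_{\min}^2/m$. It therefore lies in shell $s$ with probability at least $1/8$. Shell $s$ thus contributes at least $\delta_{2^{s-1}+1}/(96v_s)$ to the regret.

We compare these contributions with (6). If $\delta_{2^s}\le2\delta_{2^{s-1}+1}$, the contribution is at least $\delta_{2^s}/(192v_s)$. Otherwise $v_s\ge\delta_{2^s}^2/8$, so $\delta_{2^s}/v_s\le8/\delta_{2^s}$. At each such $s$ the gap $\delta_{2^s}$ at least doubles, so these terms sum to at most $8/\delta_2=4\delta_2/v_1$. The shells therefore contribute $\Omega(H_0)$.

**Regret in a suboptimal cluster.** Let $C$ have gaps $z_1,\dots,z_m$. Condition on the unordered pair of slots holding $C$ and $C^*$, and on the placement of the other clusters. In the reference model both slots hold $C$.

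Assign the *charge* $S(z_u)/m$ to a pull at position $u$ of either slot. Stop at the choice of the pull that brings the total charge to at least $1/24$, or at $T$. Each charge is at least $\Delta_{\min}^2/m$, so the threshold is reached on $\mathcal E$.

We have $E(z_u-\Delta_u)^2\le6S(z_u)/m$, where $\Delta_u$ refers to the optimal cluster. For $u\le2^\ell$ this follows from (15). For $u>2^\ell$ it follows from $u(z_u-\delta_u)^2\le S(z_u)$. The averaged KL divergence is thus at most $1/8$.

Under the reference law, the slot of $C^*$ receives more than half of the charge with probability at most $1/2$. Arguing as before, $C$ receives charge at least $1/48$ with probability at least $1/8$. The regret per unit of charge is $m\psi(z_u)\ge m\psi(\Delta_C)$, so $C$ contributes at least $m\psi(\Delta_C)/384$.

The shells and the suboptimal clusters are disjoint. Adding their contributions proves (ii).

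### Part (iii)

Let $\ell=b^2$ for a large integer $b$, and let $T=n=2^\ell$. For an arm $\theta$, let $Q_j$ be the dyadic interval of length $2^{\ell-j}$ containing it. Draw $k_1,\dots,k_b$ independently, with $k_i$ uniform on $\{(i-1)b+1,\dots,ib\}$. Set
$$\mu_u=\frac15\Big(1_{\{u=\theta\}}+\sum_{i=1}^b2^{(k_i-\ell)/2}\,1_{\{u\in Q_{k_i}\}}\Big).$$
These means are unimodal and all positive gaps lie in $[1/5,1]$. Hence $c^*\le20$.

**The search cost is small.** For $u\in Q_j\setminus Q_{j+1}$,
$$25\,S(\Delta_u)\ge1+\#\{i:k_i>j\}\ge1+(b-j)_+\ge\frac b{j+1}.$$
Therefore $H\le\sum_{j\ge0}n2^{-j-1}\cdot25(j+1)/b=50n/b$.

**The regret is large.** Run the policy for $n/32$ rounds with all means zero. Let $\mathcal F_\theta$ be the event that every $Q_j$ receives at most $|Q_j|/8$ pulls. In each realization, the maximal dyadic intervals that exceed this limit have total length at most $n/4$. So some $\theta$ has $P_0(\mathcal F_\theta)\ge3/4$, and we fix it. On $\mathcal F_\theta$, arm $\theta$ is not pulled in these rounds.

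In our instances the mean on the shell $Q_j\setminus Q_{j+1}$ is the constant $a_j=\frac15\sum_{k_i\le j}2^{(k_i-\ell)/2}$. Generate the rewards from one sequence per shell. Then $\mathcal F_\theta$ depends only on the policy's randomness and on the first $n_j=\lfloor2^{\ell-j}/8\rfloor$ rewards of each shell $j<\ell$.

Let $\bar P$ be the law of these rewards averaged over $k$, and let $k'$ be an independent copy of $k$. The Gaussian likelihood ratio gives
$$1+\chi^2(\bar P\,\|\,P_0)=E\exp\Big(\sum_jn_ja_ja'_j\Big)\le E\exp\Big(\frac1{100}\sum_if(k_i)\Big),\qquad f(x)=\sum_{i'}2^{-|x-k'_{i'}|/2}.$$
Given $k'$, we have $f\le6$ and $\sum_{x\in\mathbb Z}f(x)\le6b$. Hence $\sum_iE[f(k_i)\mid k']\le6$. By independence and the inequality $e^x\le1+2x$ on $[0,1]$, the expectation is at most $e^{12/100}<5/4$.

The total variation distance is therefore at most $1/4$, and $\bar P(\mathcal F_\theta)\ge1/2$. So some choice of $k$ has regret at least $n/320$. Since $c^*\log T=O(\log n)$ and $H\sqrt{\log(nT)}=O(n)$, inequality (5) follows.

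### Part (iv)

Take the clusters $\{1\}$ and $C=\{2,3\}$, with $\mu_1=0$. Put $\gamma=1/(2\sqrt{\log T})$. Consider the two instances in which arms 2 and 3 have gaps $1/2$ and $1/2+\gamma$, in either order. Both have $c^*=2/\Delta_C$ and $H\le2$. Let $N=N_2+N_3$.

Let $\nu$ be the instance with means $(0,\eta,2\eta)$, where $\eta=1/\log T$. By (4), its regret is $O(\log^2T)$, so $P_\nu(N\le T/2)=O(\log^3T/T)$. On either of the first two instances, (4) gives $EN=O(\log T)$. The Bretagnolle–Huber inequality then yields
$$\sum_{j\in C}EN_j\Delta_j^2/2\ge\log T-O(\log\log T).$$
Let $N'$ count the pulls of the arm with gap $1/2$. It follows that
$$E[R(T)]=\frac1{\Delta_C}\sum_{j\in C}EN_j\Delta_j^2+\frac{\gamma\,EN'}{2\Delta_C}\ge c^*\log T+\frac\gamma2EN'-O(\log\log T). \tag{16}$$

Put $k=\lfloor\frac12\log T\rfloor$. The means differ from those of $\nu$ by at most 1, so the likelihood ratio $Z=dP/dP_\nu$ satisfies $E_\nu[Z^2e^{-N}]\le1$. By the Cauchy–Schwarz inequality,
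$$P(N\le k)\le\big(e^kP_\nu(N\le k)\big)^{1/2}\to0.$$

Hence, on the first instance, some fixed arm of $C$ receives at least half of the first $k$ pulls in $C$ with probability at least $1/2-o(1)$. Up to the $k$-th pull in $C$, the two instances have KL divergence at most $k\gamma^2/2\le1/16$. By Pinsker's inequality, this event has probability at least $1/4$ on both instances, for large $T$. On the instance where that arm has gap $1/2$, we get $EN'\ge k/8$. Substituting in (16) proves (5). ∎
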